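# Hiding an Edge for p Passes: The Cost of Determinism for Spanning Forests in Dynamic Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized algorithm can find a spanning forest of an $n$-vertex multigraph in one pass over a stream of insertions and deletions, using $\tilde O(n)$ bits. The best deterministic algorithm with this memory takes $O(\log n/\log\log n)$ passes. We prove that this is optimal: every deterministic $p$-pass algorithm needs $\tilde\Omega(n^{1+1/p})$ bits, even on streams of polynomial length. We also prove that $\tilde\Omega(n^{1+1/p})$ real linear queries are needed in $p$ rounds, a bound previously known for OR queries. One step of the streaming proof draws on a collision argument that Yu, Jiang, Bao and Li used to limit retrieval by softmax attention. Collisions turn each pass of an arbitrary algorithm into linear constraints. Erasure removes the edges that these constraints expose, while leaving the earlier passes unchanged.

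## 1 Introduction

Graph sketching is a basic tool for processing graphs that change by insertions and deletions. Its founding result, due to Ahn, Guha and McGregor [1], is that $\tilde O(n)$ bits and one pass suffice to find a spanning forest with high probability.

Without randomness, more passes are needed. Assadi, Chakrabarty and Khanna [2] gave a deterministic algorithm making $\tilde O(n^{1+1/p})$ OR queries in $O(p)$ rounds, where an OR query asks whether a set of vertex pairs contains an edge. They also proved that $p$ rounds require $\tilde\Omega(n^{1+1/p})$ OR queries. Their work leaves open whether linear queries, which return weighted sums of edge multiplicities, can do better. To our knowledge, no superconstant pass lower bound was known for deterministic streaming algorithms with $\tilde O(n)$ memory either.

We settle both questions. The collision step of our streaming proof draws on an idea in the InfoFlow paper of Yu, Jiang, Bao and Li [3]. To show that an attention head cannot efficiently retrieve the $k$-th largest token, they find two inputs with almost the same additive summary. They then erase the positions where the inputs agree. The collision survives, but the correct answers now differ. They also propose tracking, layer by layer, the positions that a summary keeps accessible.

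Three obstacles arise when this idea is applied to streams. The memory of an algorithm need not be additive. Erasing an edge may change an earlier pass. Finally, one memory serves all $n$ vertices, so they cannot be fooled separately.

Our contributions are the following. **I**: We prove the $\tilde\Omega(n^{1+1/p})$ bound for linear queries with arbitrary real coefficients (Theorem 1). **II**: We extract linear constraints from every pass of a deterministic algorithm, using only streams of polynomial length (Theorem 2). **III**: We prove the $\tilde\Omega(n^{1+1/p})$ memory bound for all deterministic $p$-pass algorithms (Theorem 3), which determines the number of passes needed with $\tilde O(n)$ memory.

## 2 Related Work

The closest work is [2]. Besides the OR-query bounds, it shows that finding one positive coordinate of a single nonnegative vector of length $N$ in $p$ rounds takes $N^{1/p}-1$ linear queries in some round. Theorem 1 is a direct-sum version for $n$ vectors, in which a query may mix all of them. Chakrabarti and Stoeckl [4] study the single-vector problem over other coefficient rings. Recent polynomial lower bounds for deterministic connectivity oracles [5] and distributed sketches [6] concern summaries computed once, without adaptivity.

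Reductions from streaming algorithms to linear sketches go back to Ganguly [7] and Li, Nguyen and Woodruff [8]. They were extended to several passes in [9], using very long streams. Kallaugher and Price [10] show that restrictions on the stream can matter, and also construct deterministic sketches from collisions. Our use of many independent blocks of updates follows Hosseini, Lovett and Yaroslavtsev [11], who treat modular updates. We analyze the blocks through entropy increments of independent sums, in the manner of Kaimanovich and Vershik [12].

The collision argument of [3] develops an earlier argument about attention head count, credited there. We also use the reweighting lemma of Cohen et al. [13] and the matrix Chernoff bound [14].

## 3 Preliminaries and Mathematical Formulations

We use bipartite graphs with $n$ vertices on each side, and call the left vertices *rows*. Let $E=[n]\times[n]$ and $m=n^2$. Write $E_v$ for the edges of row $v$, and $E_J=\bigcup_{v\in J}E_v$. A graph is a vector $x\in\mathbb R_{\ge0}^E$, and an edge $e$ is present if $x_e>0$. The graph is *dense* if every row has at least $n/2$ present edges.

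**Definition 1.** The *$\gamma$-retrieval problem* asks, given a dense graph, for present edges in at least $\gamma n$ distinct rows.

A spanning forest solves $1$-retrieval.

A *linear query* is a vector $a\in\mathbb R^E$, with answer $\langle a,x\rangle$. In a $p$-round algorithm, each round's queries may depend on all answers from earlier rounds.

A *dynamic stream* starts from $x=0$. Each update adds $1$ or $-1$ to one coordinate, and coordinates never become negative. A deterministic $p$-pass algorithm with $S$ bits has at most $2^S$ states and an arbitrary transition function for each pass. The final state of a pass determines the initial state of the next. The final state of pass $p$ determines the output.

Throughout, $n$ exceeds an absolute constant, $1\le p\le\log_2n-3$, and $1/n\le\gamma\le1$. Put
$$
\kappa=\frac{\gamma^5\,n^{1+1/p}}{p^7\ln^2n}.
$$
Entropy is measured in nats, $\mathbf 1_e$ is a standard basis vector, and $\circ$ is the coordinatewise product.

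## 4 Structural Mechanisms of Deterministic Retrieval

### 4.1 The Trade-off Between Adaptivity and Size

**Theorem 1 (Informal).** Deterministic $\gamma$-retrieval in $p$ rounds needs $\Omega(\kappa)$ linear queries.

**Theorem 2 (Informal).** For a suitable stream, the first $t$ passes of an $S$-bit algorithm give $O(pS)$ linear constraints with coefficients in $\{-1,0,1\}$. Any polynomially bounded integer change of the graph that respects these constraints can be hidden from those passes.

**Theorem 3 (Informal).** Deterministic $\gamma$-retrieval in $p$ passes needs $\Omega(\kappa/p)$ bits, even on streams of polynomial length.

Appendix A contains the formal statements and proofs.

### 4.2 Mechanisms for Hiding Edges

**Mechanism I: Pruning.** A small set of constraints can have a strong hold on only a few edges. After reducing or erasing those edges, every remaining edge is only weakly constrained.

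**Mechanism II: Transfer.** Erasing edges in almost all rows would change earlier answers. We therefore give up a small random set of rows and increase the corresponding edges there, so that the total change has mean zero. Its random fluctuation can be cancelled exactly by a small change to the other edges.

**Mechanism III: Rounding.** Streams require integer multiplicities. Differences of colliding $0/1$ vectors provide short integer relations, which let us round the transfer while keeping the erased edges exactly zero.

## 5 The Hiding Game: A Framework for Both Models

The game has parameters $K,p,\gamma$, and starts with $A_0=0$ and a graph $x_0$ chosen by Hider. At each step $t=1,\dots,p$:

1. Seeker presents a matrix $A_t$ with at most $K$ rows and columns indexed by $E$.
2. Hider chooses a dense graph $x_t$ satisfying $A_{t-1}x_t=A_{t-1}x_{t-1}$.

Seeker then names edges in at least $\gamma n$ distinct rows. Hider wins by giving a dense graph $x_{p+1}$ with $A_px_{p+1}=A_px_p$ in which a named edge is absent.

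In the *real game* there are no further restrictions. In the *integer game*, the matrices have entries in $\{-1,0,1\}$ and the graphs have entries in $\{0,1,\dots,n^6\}$.

**Proposition 1.** There is an absolute constant $c\in(0,1)$ such that Hider wins both games whenever $K\le c\kappa$.

Appendix B proves this using the three mechanisms. Hider gives up only an $O(\gamma/p)$ fraction of the rows at each step. The number of edges that Hider can erase in a row starts at $n/8$ and falls by a factor of about $n^{1/p}$ per step. At the end, one edge can still be erased.

## 6 Consequences and Tightness

### 6.1 Spanning Forests

**Corollary 1.** Finding a spanning forest deterministically with $n\,\mathrm{polylog}(n)$ bits, in dynamic multigraph streams of polynomial length, takes $\Theta(\log n/\log\log n)$ passes.

For the lower bound we may assume $p\le\log_2n-3$. Theorem 3 with $\gamma=1$ then gives $n^{1/p}\le\mathrm{polylog}(n)$.

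For the upper bound, use the $O(p)$-round, $\tilde O(n^{1+1/p})$-query algorithm of [2] with $p=\lceil\log n/\log\log n\rceil$. Each OR query is answered by one counter of $O(\log n)$ bits.

### 6.2 Retrieval and Matchings

For retrieval itself, the exponent $1+1/p$ is exact. Each row keeps an interval containing a present edge. In each round it splits that interval into $\lceil n^{1/p}\rceil$ nearly equal pieces and counts the edges in each.

A dense graph has a matching of size at least $n/2$, because all neighbors of a row left unmatched by a maximal matching are matched. Thus a $C$-approximate matching solves $1/(2C)$-retrieval.

**Corollary 2.** Deterministically finding a $\mathrm{polylog}(n)$-approximate maximum matching with $n\,\mathrm{polylog}(n)$ bits in dynamic multigraph streams needs $\Omega(\log n/\log\log n)$ passes.

## 7 Discussion and Outlook

With $\tilde O(n)$ memory, determinism raises the number of passes for spanning forests from one to $\Theta(\log n/\log\log n)$. The upper bound uses only counters, so nonlinear memory gives no asymptotic saving in passes. Theorem 2 does not depend on the problem being solved and may apply to other deterministic streaming questions.

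**Limitation.** The hard streams describe multigraphs with polynomially bounded multiplicities. We do not cover algorithms that are correct only when the graph stays simple throughout the stream. The bounds also concern finding edges, and do not apply to merely deciding connectivity.

## A Formal Statements and Proofs of Theorems

Here $c$ is the constant of Proposition 1.

### A.1 Formal statement and proof of Theorem 1

**Theorem 1 (Formal).** A deterministic $p$-round linear-query algorithm that solves $\gamma$-retrieval on all dense $x\in\mathbb R_{\ge0}^E$ makes more than $c\kappa$ queries in the worst case.

*Proof.* Otherwise, let the algorithm play Seeker in the real game. The matrix $A_t$ consists of all queries in rounds $1,\dots,t$, and round $t$ is answered using $x_t$.

Each matrix contains its predecessors, so $A_tx_{t'}=A_tx_t$ whenever $t'\ge t$. The algorithm therefore gives the same output on $x_p$ and $x_{p+1}$. Correctness on $x_p$ forces it to name edges in at least $\gamma n$ rows. Hider makes one of them absent from $x_{p+1}$, a contradiction. ∎

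### A.2 Formal statement and proof of Theorem 2

A *block* is a vector $X\in\{0,1\}^E$, presented by inserting its edges in a fixed order. Given a positive integer $L$, set
$$
\ell=m^2,\qquad T=4L+16(m+pS+p),\qquad N=2T\ell.
$$
A *prefix* consists of $p$ segments of $N$ blocks each. The segments are numbered $p,p-1,\dots,1$ in stream order.

**Theorem 2 (Formal).** Every deterministic $p$-pass algorithm with $S$ bits has a prefix with the following property. For every $t\le p$ and every tuple of states $\sigma=(\sigma_1,\dots,\sigma_t)$, there is a $\{-1,0,1\}$-matrix $\Phi_\sigma$ with at most $pS+3$ rows. For every integer vector $b\in\ker\Phi_\sigma$ with $\|b\|_1\le L$, the blocks of segment $t$ can be replaced so that:

- their sum increases by $b$;
- for each $j\le t$, pass $j$, started at the beginning of the prefix in state $\sigma_j$, reaches the same state at the end of segment $t$ as before.

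**Proof Sketch.** We choose the prefix at random. A sum of many blocks is nearly invariant under differences of colliding values of one further block. A union bound makes these differences available for all initial states at once. They generate the integer kernel of a matrix with few rows.

*Proof.* Choose all blocks independently and uniformly, and fix $t$ and $\sigma$. The *trace* records the $t$ states after every block of segments $p,\dots,t$. Conditional on the trace, the blocks are independent. Block $X_i$ is uniform on its *cell* $C_i$, the set of blocks that take its incoming tuple of states to its outgoing tuple.

**Large cells.** Call a cell large if it has at least $2^{m-pS-2}$ elements. Given the earlier blocks, there are at most $2^{pS}$ possible cells. The next block therefore has a large cell with probability at least $3/4$.

By the Azuma–Hoeffding inequality, segment $t$ has at least $N/2=T\ell$ large cells, except with probability $e^{-N/8}$. Condition on such a trace, and consider only these blocks.

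**An almost invariant sum.** Let $h(j)$ be the entropy of the sum of $j$ of the blocks, averaged over all choices of $j$ indices. Then $h(0)=0$ and $h(\ell)\le m\ln(\ell+1)$. Hence some $j<\ell$ satisfies
$$
h(j+1)-h(j)\le \frac{m\ln(\ell+1)}{\ell}\le\frac1{32}.
$$
By averaging over random choices, there are a block $X_*$ and $T$ disjoint teams of $j$ other blocks whose sums $Y_1,\dots,Y_T$ satisfy
$$
\frac1T\sum_{i=1}^T\bigl(H(Y_i+X_*)-H(Y_i)\bigr)\le\frac1{32}.
$$
Fix these choices as a function of the trace.

The $i$-th summand equals $I(X_*;Y_i+X_*)$. Pinsker's and Jensen's inequalities give
$$
\mathbb E_{a\in C_*}\frac1T\sum_{i=1}^T
d_{\rm TV}(Y_i+a,\;Y_i+X_*)\le\frac18.
$$
Let $C'$ consist of those $a\in C_*$ for which the inner average is at most $1/4$. Then $|C'|\ge |C_*|/2\ge2^{m-pS-3}$.

Put $B=C'-C'\subseteq\{-1,0,1\}^E$. For $g\in B$, the triangle inequality gives
$$
\frac1T\sum_{i=1}^T d_{\rm TV}(Y_i+g,Y_i)\le\frac12.
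$$
Say that team $i$ *absorbs* $g$ if its actual sum plus $g$ lies in the support of $Y_i$. These events are independent across teams and have average probability at least $1/2$. By Hoeffding's inequality, at least $T/4\ge L$ teams absorb $g$, except with probability $e^{-T/8}$.

Summing over $t$, $\sigma$ and $g$, the total failure probability is at most
$$
p\,2^{pS}\bigl(e^{-N/8}+3^me^{-T/8}\bigr)<1.
$$
Fix a prefix with no failure. Any sum of at most $L$ elements of $B$ can now be added to segment $t$, by assigning its terms to distinct absorbing teams. Every replacement block stays in its cell, so the trace is unchanged.

**From collisions to a matrix.** Choose a maximal set $Z\subseteq E$ that supports no nonzero element of $B$. Distinct elements of $C'$ differ outside $Z$. Thus $|C'|\le2^{m-|Z|}$, and $|Z|\le pS+3$.

For each $e\notin Z$, maximality and the symmetry of $B$ give $g^e\in B$, supported in $Z\cup\{e\}$, with $g^e_e=1$. Define $\Phi_\sigma:\mathbb R^E\to\mathbb R^Z$ by
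$$
\Phi_\sigma b=b-\sum_{e\notin Z}b_eg^e.
$$
Its entries lie in $\{-1,0,1\}$. An integer vector $b$ in its kernel equals $\sum_{e\notin Z}b_eg^e$, which is a sum of at most $\|b\|_1$ elements of $B$. ∎

### A.3 Formal statement and proof of Theorem 3

**Theorem 3 (Formal).** Suppose a deterministic $p$-pass algorithm with $S$ bits solves $\gamma$-retrieval on all dynamic streams of length at most $n^{15}$ with a dense final graph. Then $pS+3>c\kappa$. This holds even if all insertions precede all deletions.

*Proof.* Suppose $pS+3\le c\kappa$, so in particular $pS\le n^2$. Take the prefix of Theorem 2 with $L=n^8$. We construct a strategy for Seeker in the integer game, and let it play against Hider's winning strategy.

Let $\sigma_1$ be the algorithm's initial state. Present $A_1=\Phi_{(\sigma_1)}$ and receive $x_1$. Form the stream $\mathcal S_1$ from the prefix, followed by insertion of $x_1$, followed by deletion of everything inserted by the original prefix.

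We maintain a stream $\mathcal S_t$ such that:

- its final graph is $x_t$;
- its segments $p,\dots,t$ are the original ones;
- its first $t$ passes start in states $\sigma_1,\dots,\sigma_t$, where $A_t=\Phi_{(\sigma_1,\dots,\sigma_t)}$.

If $t<p$, let $\sigma_{t+1}$ be the initial state of pass $t+1$ on $\mathcal S_t$, and present $A_{t+1}=\Phi_{(\sigma_1,\dots,\sigma_{t+1})}$. If $t=p$, name the edges output on $\mathcal S_p$.

In either case Hider returns $x_{t+1}$. The vector $b=x_{t+1}-x_t$ lies in $\ker A_t$ and satisfies $\|b\|_1\le mn^6=L$. Apply Theorem 2 to segment $t$, obtaining $\mathcal S_{t+1}$. Everything after that segment is the same as in $\mathcal S_t$. By induction on the pass number, passes $1,\dots,t$ end in the same states on both streams. This maintains the three conditions.

All these streams have insertions before deletions and a nonnegative final vector, so they are valid. Their lengths are $O(pNm+n^8)=O(pn^{14})\le n^{15}$.

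Finally, $\mathcal S_p$ and $\mathcal S_{p+1}$ produce the same output. It contains an edge absent from $x_{p+1}$, a contradiction. ∎

## B Derivation of Proposition 1

### B.1 Pruning

Hider keeps a weight vector $w\in[0,1]^E$. We associate an orthogonal projection $P$ on $\mathbb R^E$ with each pair $(A,w)$, and define when the pair is *$\alpha$-light*.

**Real game.** Let $P$ project onto the row space of $A\,\mathrm{diag}(w)$. The pair is $\alpha$-light if $P_{ee}\le\alpha$ for all $e$.

**Integer game.** Here $w$ is the indicator of a set $F$. A *short relation* is a $\{-1,0,1\}$-vector in $\ker A$ supported in $F$. Let $\mathcal R$ be the real span of the short relations. Let $P$ project onto the orthogonal complement of $\mathcal R$ within $\mathbb R^F$.

Let $X$ be uniform on $\{0,1\}^E$, and let $X_W$ be $X$ with the coordinates outside $W$ set to zero. The pair is $\alpha$-light if, for every $D\subseteq F$,
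$$
I(X_D;AX_F)=H(AX_F)-H(AX_{F\setminus D})\le\frac\alpha2|D|.\tag{1}
$$

In both games, $Pz=0$ implies $A(w\circ z)=0$. In the integer game it also gives $w\circ z\in\mathcal R$.

**Lemma 1.** The following hold in both games, for every $\alpha>0$.

1. If $(A,w)$ is $\alpha$-light, then $P_{ee}\le\alpha$ for all $e$.
2. If $A$ has at most $K$ rows, every $w$ has a reduction $w'\le w$ such that $(A,w')$ is $\alpha$-light and at most $2K\ln(m+1)/\alpha$ weights change.

*Proof.* In the real game, the first claim is the definition. The second follows from the coherence-reducing reweighting lemma of [13], which states:

> For any matrix with $K$ columns and any $\alpha>0$, one can multiply at most $K/\alpha$ of its rows by factors in $[0,1]$ so that all leverage scores are at most $\alpha$.

The leverage scores are the diagonal entries of the projection onto the column space. Apply this to $\mathrm{diag}(w)A^\top$.

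In the integer game, two values of $X_F$ with the same image under $A$ differ by a short relation. Hence $PX$ is a function of $AX_F$. For $e\in F$, the variable $(PX)_e$ has variance $P_{ee}/4$, and its covariance with $X_e$ is also $P_{ee}/4$. Put $\pi=\Pr[X_e=1\mid AX_F]$. Pinsker's inequality and Cauchy–Schwarz give
$$
I(X_e;AX_F)\ge2\,\mathbb E(\pi-\tfrac12)^2\ge\tfrac12P_{ee}.
$$
With (1), this proves the first claim for $e\in F$. Outside $F$ we have $P_{ee}=0$.

For the second claim, repeatedly remove from $F$ a set $D$ violating (1). Each removal lowers $H(AX_F)$ by more than $\alpha|D|/2$. Initially this entropy is at most $K\ln(m+1)$, because each coordinate of $AX_F$ takes at most $m+1$ values. ∎

### B.2 Transfer

Set
$$
\varepsilon=\frac\gamma{10p},\qquad
\delta=\frac1{10p},\qquad
\eta=\frac{\delta^2\varepsilon^4}{100\ln m}.
$$

**Lemma 2.** Let $P$ be an orthogonal projection with diagonal entries at most $\alpha$. Suppose $D\subseteq E$ has at most $k$ edges in each row, where $k\ge1$ and $k\alpha\le\eta$. For every $y\in[-2,0]^D$, there are a set $J$ of at most $4\varepsilon n$ rows and a vector $z\in\ker P$ such that
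$$
\begin{aligned}
z_e&=y_e &&\text{for }e\in D\setminus E_J,\\
-\delta\le z_e&\le2/\varepsilon &&\text{for }e\in D\cap E_J,\\
|z_e|&\le\delta &&\text{for }e\notin D.
\end{aligned}
$$

*Proof.* If $P=0$, take $J=\varnothing$ and extend $y$ by zero. Otherwise, work in the range of $P$ and put $a_e=P\mathbf 1_e$. Then $\sum_e a_ea_e^\top=I$ and $\|a_e\|^2\le\alpha$.

Choose independent sets $J_1,J_2$, each containing every row independently with probability $\varepsilon$. Let $J=J_1\cup J_2$.

**Edges available for correction.** Put
$$
W=(E\setminus D)\cup(D\cap E_{J_2}),\qquad
G=\sum_{e\in W}a_ea_e^\top.
$$
The matrix Chernoff bound [14] states that a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$, satisfies
$$
\Pr[\lambda_{\min}\le\mu/2]\le d\,e^{-\mu/(8R)},
$$
where $\mu$ is the least eigenvalue of its expectation.

Group the terms of $G$ from $D$ by rows. We have $R\le k\alpha\le\eta$, $d\le m$ and $\mu\ge\varepsilon$. Therefore $G\succeq(\varepsilon/2)I$, except with probability at most $m^{-11}$. Condition on such a $J_2$.

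**A change of mean zero.** Let $\xi_v=1-\mathbf 1[v\in J_1]/\varepsilon$. For $v\notin J_2$ and $e\in D\cap E_v$, set $z_e=\xi_vy_e$. Complete the vector by
$$
g=\sum_{e\notin W}z_ea_e,\qquad
z_e=-a_e^\top G^{-1}g\quad(e\in W).
$$
Then $Pz=\sum_ez_ea_e=g-g=0$. We have $z_e=y_e$ on $D\setminus E_J$, and $0\le z_e\le2/\varepsilon$ on $D\cap E_{J_1\setminus J_2}$.

**The correction is small.** Fix $e\in W$ and put $u=G^{-1}a_e$, so that $\|u\|^2\le4\alpha/\varepsilon^2$. Then
$$
z_e=-\sum_{v\notin J_2}\xi_vc_v,\qquad
c_v=\sum_{f\in D\cap E_v}y_f\langle u,a_f\rangle.
$$
By Cauchy–Schwarz,
$$
\sum_vc_v^2\le4k\sum_f\langle u,a_f\rangle^2
=4k\|u\|^2\le\frac{16\eta}{\varepsilon^2}.
$$
The $\xi_v$ are independent, have mean zero, and lie in intervals of length $1/\varepsilon$. Hoeffding's inequality gives
$$
\Pr[|z_e|>\delta]\le
2\exp\!\left(-\frac{\delta^2\varepsilon^4}{8\eta}\right)\le2m^{-12}.
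$$

Finally, Markov's inequality gives $\Pr[|J|>4\varepsilon n]\le1/2$. The total failure probability is at most $1/2+3m^{-11}<1$. ∎

### B.3 Rounding

**Lemma 3.** In the integer game, let $(A,w)$ be $\alpha$-light and let $D\subseteq F$. There is a set $J'$ of at most $\alpha|D|$ rows with the following property. If $u\in\mathcal R$ is integral on a set $D'\subseteq D\setminus E_{J'}$, then some integer vector $b\in\mathcal R$ agrees with $u$ on $D'$ and satisfies $\|b-u\|_\infty\le2m^2$.

*Proof.* Start with $W=F\setminus D$. Call $e\in D\setminus W$ *tied* if there is a short relation $r^e$, supported in $W\cup\{e\}$, with $r^e_e=1$. As long as an untied edge exists, add one to $W$.

If $e$ is untied, then $AX_{W\cup\{e\}}$ determines $X_e$, and hence also $AX_W$. Adding $e$ therefore raises $H(AX_W)$ by $\ln2$. This entropy never exceeds $H(AX_F)$. By (1), at most $\alpha|D|/(2\ln2)\le\alpha|D|$ edges are added.

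Let $J'$ consist of the rows of the added edges. Every edge of $D\setminus E_{J'}$ is now outside $W$ and tied.

Expand $u$ in a basis of $\mathcal R$ consisting of short relations, and round the coefficients. This gives an integer vector $b^0\in\mathcal R$ with $\|b^0-u\|_\infty\le m$. Set
$$
b=b^0+\sum_{e\in D'}(u_e-b^0_e)\,r^e.
$$
The coefficients are integers, and $r^e$ vanishes on $D'\setminus\{e\}$. Thus $b=u$ on $D'$, and $\|b-u\|_\infty\le m+m^2\le2m^2$. ∎

### B.4 Hider's strategy

Set
$$
\rho=(n/8)^{1/p}\ge2,\qquad
k_t=\rho^{p+1-t},\qquad
\alpha_t=\frac{\eta}{k_{t+1}},\qquad
M=20pm^2.
$$
Then $k_1=n/8$, $k_{p+1}=1$ and $\delta M=2m^2$. Since $\rho\ge n^{1/p}/8$, a sufficiently small absolute constant $c$ ensures that $K\le c\kappa$ implies
$$
2K\ln(m+1)\le\varepsilon\eta\rho n.\tag{2}
$$

After step $t$, Hider has a graph $x=x_t$, weights $w$, and a set of *live* rows satisfying:

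1. $(A_t,w)$ is $\alpha_t$-light.
2. Every edge has $x_e\ge(1-2t\delta)Mw_e$. In live rows, also $x_e\le(1+2t\delta)Mw_e$.
3. At most $6t\varepsilon n$ rows are not live.
4. Every row has at most $k_1+\dots+k_t$ absent edges.

Initially all weights are $1$, all entries of $x_0$ are $M$, and all rows are live. Since $k_1+\dots+k_{p+1}\le n/4$, condition 4 guarantees density, even after one further erasure.

**Step $t$.** Let $x,w$ be the data from step $t-1$. Apply Lemma 1 to the new matrix $A_t$, obtaining $w'\le w$ such that $(A_t,w')$ is $\alpha_t$-light.

Give up every row in which more than $k_t$ weights change. Since $\alpha_tk_t=\eta\rho$, inequality (2) shows that there are at most $\varepsilon n$ such rows. Let $D$ consist of the edges with changed weights in the remaining live rows. For $e\in D$, put
$$
y_e=-\frac{x_e}{Mw_e}\left(1-\frac{w'_e}{w_e}\right)\in[-2,0].
$$

Apply Lemma 2 to the projection of the *old* pair $(A_{t-1},w)$. Its hypothesis holds because $k_t\alpha_{t-1}=\eta$. Give up the resulting rows $J$, and put $u=M\,w\circ z$.

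- In the real game, set $b=u$.
- In the integer game, also give up the rows $J'$ supplied by Lemma 3 for the old pair. There are at most $\alpha_{t-1}k_tn\le\varepsilon n$ of them. On $D'=D\setminus E_{J\cup J'}$ we have $w'_e=0$, so $u_e=-x_e$ is an integer. Take the vector $b$ from Lemma 3.

Hider plays $x_t=x+b$ and keeps the weights $w'$. We have $A_{t-1}b=0$, and conditions 1 and 3 hold by construction.

For an edge of $D$ in a row that is still live, the new entry is exactly $x_ew'_e/w_e$. This satisfies condition 2. Every other entry decreases by at most $2\delta Mw_e$, which preserves the lower bound because $w'\le w$. If such an edge is in a live row, its weight is unchanged and its entry increases by at most $2\delta Mw_e$. Thus condition 2 holds everywhere, and $x_t\ge0$.

Entries of old weight zero do not change. Entries of positive old weight remain positive outside $D$. Each row therefore loses at most $k_t$ edges, proving condition 4.

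**The final move.** At most $6p\varepsilon n<\gamma n$ rows have been given up. Seeker therefore names an edge $e$ in a live row. Write $x=x_p$. If $x_e=0$, Hider plays $x$ again.

Otherwise condition 2 gives $w_e>0$. Let $P$ be the projection of $(A_p,w)$, and put
$$
z=-\frac{x_e}{Mw_e}\cdot\frac{\mathbf 1_e-P\mathbf 1_e}{1-P_{ee}},
\qquad u=M\,w\circ z.
$$
Then $Pz=0$ and $u_e=-x_e$. For $f\ne e$, we have $|P_{fe}|\le\sqrt{P_{ff}P_{ee}}\le\eta$, so $|z_f|\le2\eta/(1-\eta)\le\delta$.

In the real game take $b=u$. In the integer game obtain $b$ from Lemma 3 with $D'=D=\{e\}$. Its exceptional set is empty because $\alpha_p=\eta<1$.

The graph $x_{p+1}=x+b$ has the same image under $A_p$ and lacks $e$. Every other entry changes by at most $2\delta Mw_f\le0.2Mw_f$, whereas $x_f\ge0.8Mw_f$. So the graph is nonnegative and no other edge disappears.

It remains to bound the multiplicities. In each move an entry increases by at most $2\delta M$, apart from one additional increase of at most $2M/\varepsilon$ when its row is given up. All entries are therefore at most
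$$
M+2(p+1)\delta M+\frac{2M}{\varepsilon}
\le\frac{4M}{\varepsilon}\le800p^2n^5\le n^6.
$$
Hence Hider wins both games. ∎
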